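# A short proof of Rio's exponential inequalities for weighted sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the inequalities of Rio (2015) for positively weighted sums of independent, centered, square-integrable random variables bounded above by 1. The estimates required on the summands all come from one linear differential inequality for the Laplace transform. We also shorten the proofs of Rio's two explicit bounds on the third order coefficient.

**Keywords:** Bennett's inequality; Bernstein's inequality; Laplace transform; Weighted sums.

**AMS MSC 2010:** 60E15.

## 1 Introduction and previous results

This note deals with the right tail of a weighted sum. Throughout, $X_1,\dots,X_n$ are independent real random variables such that

$$\mathbb E(X_k)=0,\qquad v_k:=\mathbb E(X_k^2)<\infty,\qquad X_k\le 1\ \text{ a.s.} \tag{1.1}$$

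Given positive numbers $c_1,\dots,c_n$, we set

$$V_n=\sum_{k=1}^n c_k^2v_k,\qquad W_n=V_n^{-1/2}\sum_{k=1}^n c_kX_k, \tag{1.2}$$

where $V_n$ is assumed to be positive. For $v\ge0$, let $\mu_v$ be the law with mass $v/(1+v)$ at $1$ and mass $1/(1+v)$ at $-v$. It has mean $0$, variance $v$ and log-Laplace transform

$$\ell_v(t)=\log\frac{ve^t+e^{-vt}}{1+v}. \tag{1.3}$$

Let us first review the earlier work. Bennett (1962) showed that $\log\mathbb E(e^{tX_k})\le\ell_{v_k}(t)$ for $t\ge0$. The tail bounds of Bennett (1962) and Hoeffding (1963) based on this fact involve the largest weight. Rio (2015, Theorem 2.1) obtained bounds which involve the sum $\sum_k c_k^3\gamma(v_k)$ instead, where

$$\gamma(v)=6\sup_{t>0}\frac{\ell_v(t)-vt^2/2}{t^3}\ \text{ for } 0\le v<1,\qquad \gamma(v)=0\ \text{ for } v\ge1. \tag{1.4}$$

His proof, the only one known to us, draws on four separate ingredients:

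1. Bennett's lemma above, usually proved by constructing a parabola which lies above the exponential (see Raginsky and Sason (2012), Appendix 2.A).
2. The bound $\ell_v(t)\le vt^2/2$ for $v\ge1$ and $t\ge0$, which he deduces by Legendre duality from a lower bound of Hoeffding on the rate function. It is also Lemma 5 of Berend and Kontorovich (2013).
3. The finiteness of $\gamma$, which he obtains by studying the first four derivatives of $\ell_v$.
4. A formula for the inverse of a Legendre transform, used for the quantile bound (2.4) below.

The proof given here quotes none of these. Its main point is that the Laplace transform $M$ of a centered variable $X\le1$ with variance $v$ satisfies

$$M''\le vM+(1-v)M'\quad\text{on }[0,\infty). \tag{1.5}$$

This is read off from the sign of one product, and items 1, 2 and 3 each follow by integrating it. Item 4 turns out to be unnecessary. From Rio's argument we keep the two values of the parameter in Markov's inequality and the elementary comparisons which go with them.

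Differential methods for Laplace transforms have a long history. Integrating a bound on $(\log M)''$ is classical; see Hoeffding (1963) and Maurer (2012). Lotz and Tropp (2022) bound $(\log M)''$ in terms of $(\log M)'$, and Marchal and Arbel (2017) use a differential equation for the Laplace transform of a Beta law. We have not seen (1.5) used for the present purpose, but we claim no priority for so elementary an inequality.

Section 2 contains the whole proof of the theorem. Sections 3 and 4 are complements, not used in that proof. They give shorter derivations of Rio's estimates of $\gamma(v)$ for large and for small $v$.

## 2 The main inequality

Here is the result of Rio (2015), together with the finiteness of its constant. We write $g(x)=(1+x)\log(1+x)-x$.

**Theorem 2.1.** *For $0\le v<1$, one has $0\le\gamma(v)\le1-v$. Assume (1.1), let $W_n$ be as in (1.2), and set $A=V_n^{-3/2}\sum_{k=1}^nc_k^3\gamma(v_k)$. Then, for all $t>0$,*

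$$\log\mathbb E\big(e^{tW_n}\big)\le\frac{t^2}{2}+\frac{At^3}{6}. \tag{2.1}$$

*Moreover, for all $x>0$,*

$$\mathbb P(W_n\ge x)\le\exp\Big(-\frac{(1+2Ax)^{3/2}-1-3Ax}{3A^2}\Big) \tag{2.2}$$

$$\le\exp\Big(-\frac{g(Ax)}{A^2}\Big)\le\exp\Big(-\frac{x^2}{2(1+Ax/3)}\Big), \tag{2.3}$$

*and*

$$\mathbb P\Big(W_n\ge x\,(1+Ax/2)^{1/3}\Big)\le e^{-x^2/2}. \tag{2.4}$$

*If $A=0$, the bounds in (2.2) and (2.3) are read as their common limit $e^{-x^2/2}$.*

**Proof of Theorem 2.1.** We first treat a single summand.

**Lemma 2.2.** *Let $X\le1$ be centered, with finite variance $v$, and let $L(t)=\log\mathbb E(e^{tX})$. Then, for all $t\ge0$,*

$$\text{(a)}\quad L(t)\le\ell_v(t),\qquad\qquad\text{(b)}\quad L(t)\le\frac{vt^2}{2}+\max(1-v,0)\,\frac{t^3}{6}.$$

**Proof of Lemma 2.2.** Let $M(t)=\mathbb E(e^{tX})$. Since $e^{tX}\le e^t$, dominated convergence shows that $M$ is $C^2$ on $[0,\infty)$, with $M(0)=1$ and $M'(0)=0$. For $t\ge0$,

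$$(1-X)(X+v)\big(e^{tX}-e^{-tv}\big)\ge0, \tag{2.5}$$

because the last two factors have the same sign. The variable $(1-X)(X+v)=v+(1-v)X-X^2$ is centered. So the expectation of (2.5) reads $vM+(1-v)M'-M''\ge0$, which is (1.5).

(a) By (1.5), the function $e^{-t}(M'+vM)$ is nonincreasing, hence at most $v$. In other words, $(e^{vt}M)'\le ve^{(1+v)t}$. Integrating gives $e^{vt}M(t)\le(1+ve^{(1+v)t})/(1+v)$, which is (a).

(b) We have $L'\ge0$ because $M$ is convex, and $L'\le1$ because $X\le1$. By (1.5),

$$L''\le M''/M\le v+(1-v)L'. \tag{2.6}$$

If $v\ge1$, this gives $L''\le v$. If $v<1$, it gives $L''\le1$, hence $L'(t)\le t$, and then $L''(t)\le v+(1-v)t$. In both cases, (b) follows by integrating twice. □

We return to the theorem. For $v<1$, part (b) applied to the law $\mu_v$ shows that $\gamma(v)\le1-v$. Since $\ell_v\ge0$, letting $t\to\infty$ in (1.4) shows that $\gamma(v)\ge0$.

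Next, by (a) and (1.4) when $v_k<1$, and by (b) when $v_k\ge1$,

$$\log\mathbb E(e^{sX_k})\le v_ks^2/2+\gamma(v_k)s^3/6\qquad(s>0).$$

Taking $s=tc_kV_n^{-1/2}$ and summing over $k$, we get (2.1) by independence. Markov's inequality then yields

$$\mathbb P(W_n\ge y)\le\exp\big(-ty+t^2/2+At^3/6\big)\qquad(t,y>0). \tag{2.7}$$

If $A=0$, the choice $t=y=x$ proves the remaining claims. Assume now that $A>0$.

For (2.2), take $y=x$ and $t=(\sqrt{1+2Ax}-1)/A$, so that $x=t+At^2/2$. The exponent in (2.7) is then

$$-\frac{t^2}{2}-\frac{At^3}{3}=-\frac{(1+At)^3-1-3Ax}{3A^2},$$

which is the exponent in (2.2).

For (2.3), view the three fractions in (2.2) and (2.3) as functions of $x$. They vanish at $0$ together with their first derivatives, and their second derivatives are, in order,

$$(1+2Ax)^{-1/2}\ge(1+Ax)^{-1}\ge(1+Ax/3)^{-3}.$$

For (2.4), let $u=(1+Ax/2)^{1/3}$ and take $y=xu$, $t=x/u$ in (2.7). Then $ty=x^2$ and, since $u\le1+Ax/6$,

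$$\frac{t^2}{2}+\frac{At^3}{6}=x^2\,\frac{3u+Ax}{6+3Ax}\le\frac{x^2}{2}.$$

The theorem is proved. □

## 3 Estimating γ: large variances

For the law $\mu_v$, the product in (2.5) vanishes, so that (1.5) is an equality. This reduces Proposition 3.1 of Rio (2015) to maximizing a cubic polynomial.

**Proposition 3.1.** *If $2-\sqrt3\le v<1$, then $\gamma(v)=v(1-v)$. If $0\le v\le2-\sqrt3$, then $\gamma(v)\le(1+v)^3/(6\sqrt3)$.*

**Proof of Proposition 3.1.** Let $r=(1+v)/2$, $z_0=(1-v)/2$ and $z=z_0-\ell_v'$. On $[0,\infty)$ we have $0\le\ell_v'\le1$, so $z$ takes its values in $[-r,z_0]$. Equality in (1.5) gives

$$\ell_v''=v+(1-v)\ell_v'-(\ell_v')^2=r^2-z^2.$$

As $z'=-\ell_v''$, it follows that $\ell_v'''=p(z)$, where $p(z)=2z(r^2-z^2)$. By Taylor's formula,

$$v(1-v)=p(z_0)=\ell_v'''(0)\le\gamma(v)\le\max_{[-r,z_0]}p .$$

The polynomial $p$ is nonpositive on $[-r,0]$, increases on $[0,r/\sqrt3\,]$ and decreases afterwards. If $v\ge2-\sqrt3$, then $z_0\le r/\sqrt3$ and the maximum is $p(z_0)$. If $v\le 2-\sqrt3$, it is $p(r/\sqrt3)=(1+v)^3/(6\sqrt3)$. □

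## 4 Estimating γ: small variances

The order of $\gamma$ near $0$ is given by Proposition 4.1 of Rio (2015). He proves the upper bound for $v\le1/25$, by locating the maximizer in (1.4) with the help of numerical estimates. His Remark 4.1 extends it to larger $v$ through a comparison stated without proof. The argument below covers all of $(0,1)$ at once and does not locate the maximizer.

Our starting point is the concavity of $w\mapsto\log\cosh\sqrt w$, which underlies the tangent bound of Jaakkola and Jordan (2000). We keep track of the remainder in that bound.

**Proposition 4.1.** *For all $v$ in $(0,1)$,*

$$\frac{\beta(v)}2\le\gamma(v)\le\beta(v),\qquad\text{where}\quad\beta(v)=\frac{3(1+v)(1-v^2+2v\log v)}{2(\log v)^2}.$$

**Remark 4.1.** If $v=e^{-\varepsilon}$, then $1-v^2+2v\log v=2v(\sinh\varepsilon-\varepsilon)$. Hence $\beta(v)\sim1-v$ as $v\uparrow1$, and $\gamma(v)/\beta(v)\to1$ by Proposition 3.1. So no smaller multiple of $\beta$ bounds $\gamma$ on the whole of $(0,1)$.

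**Proof of Proposition 4.1.** Set $r=(1+v)/2$, $b=\frac12\log(1/v)$, $T=2b/r$, and $\Lambda(w)=\log\cosh\sqrt w$ for $w\ge0$. Euler's product formula states that $\cosh\sqrt w=\prod_{j\ge1}(1+w/a_j)$, with $a_j=\pi^2(j-\frac12)^2$. Therefore $-\Lambda''(w)=\sum_{j\ge1}(w+a_j)^{-2}$ is continuous, positive and decreasing. By Taylor's formula,

$$\Lambda(w)-\Lambda(b^2)=\Lambda'(b^2)(w-b^2)-(w-b^2)^2R(w), \tag{4.1}$$

where

$$R(w)=-\int_0^1(1-\theta)\,\Lambda''\big((1-\theta)b^2+\theta w\big)\,d\theta$$

is also continuous, positive and decreasing.

Since $2b\Lambda'(b^2)=\tanh b=(1-v)/(1+v)$, definition (1.3) can be written as

$$\ell_v(t)=\frac{(1-v)t}{2}+\log\frac{\cosh(rt-b)}{\cosh b}=2brt\,\Lambda'(b^2)+\Lambda\big((rt-b)^2\big)-\Lambda(b^2).$$

Apply (4.1) to $w=(rt-b)^2$, for which $w-b^2=r^2t^2-2brt=r^2t(t-T)$. We obtain, for $t>0$,

$$f(t):=\frac{\ell_v(t)}{t^2}-\frac v2=K-r^4(T-t)^2R\big((rt-b)^2\big), \tag{4.2}$$

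where

$$K=r^2\Lambda'(b^2)-\frac v2=\frac{1-v^2+2v\log v}{4\log(1/v)}.$$

Since $f(t)\to0$ as $t\downarrow0$, identity (4.2) shows that $K=r^4T^2R(b^2)>0$.

If $t\le T$, then $(rt-b)^2\le b^2$, and the monotonicity of $R$ gives

$$f(t)\le K-K(1-t/T)^2\le2Kt/T.$$

If $t\ge T$, then $f(t)\le K\le2Kt/T$. Finally, $f(T)=K$. As $\gamma(v)=6\sup_{t>0}f(t)/t$, we conclude that $6K/T\le\gamma(v)\le12K/T$. This is the claim, because $12K/T=\beta(v)$. □

**Remark 4.2.** Identity (4.2) also shows that, for $0<v<1$, the maximum of $\ell_v(t)/t^2$ over $t>0$ is attained at $T$. This is the inequality of Kearns and Saul (1998) in that range. For other proofs, see Berend and Kontorovich (2013), Schlemm (2014) and Rio (2015).
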